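# A Trichotomy of Failure for Propositional Preference Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference logic keeps the models of a formula that no other model defeats. We classify all propositional logics of this kind in which defeat is computed by a circuit and obeys a hereditary condition, such as transitivity or acyclicity. Translations run in polynomial time, preserve skeptical consequences, may add variables, and need only work on theories having a preferred model or an extension. There are three types of logics. Those of the first type translate into parallel circumscription. Those of the second, including the logic of all strict partial orders, have randomized translations into normal default logic; removing the randomness would prove exponential circuit lower bounds for $\mathrm E^{\mathrm{NP}}$. Those of the third are equivalent to Reiter's default logic, and have no randomized translation into a regular fail-safe default logic unless the polynomial hierarchy collapses. The type can be computed from any finite set of universal axioms.

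## 1 Introduction

In Reiter's default logic [Rei80], a line of reasoning may refute one of its own assumptions, and is then discarded. A semantics in which this cannot happen is called *fail-safe*. Liberatore [Lib04] showed that the property has a price. A Reiter theory with extensions always has a fail-safe equivalent of polynomial size, but no polynomial-time algorithm finds one unless $\Sigma^p_2\cap\Pi^p_2=\Delta^p_2$. He asked whether the distinction extends to logics without defaults, for which a notion of failure was missing. He suggested that circumscription lies on the safe side and autoepistemic logic on the other.

We answer the question for logics defined by a preference among models [Sho87, KLM90, Mak94]. As an example, let $W$ say that exactly one of $a,b,c,d$ is true, and name each model after its true variable. Writing $u\to v$ when $v$ is preferred to $u$, let

$$a\to b\to c\to a,\qquad a\to d,\quad b\to d,\quad c\to d .$$

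The only undefeated model is $d$. If $\neg d$ is added to $W$, every remaining model is defeated. This is the counterpart of a default theory without extensions, and we call a set like $\{a,b,c\}$ a *trap*.

Cycles thus look like the source of failure, but they do not account for its computational power. Acyclic preferences have no traps, yet they encode in polynomial time every Reiter theory having extensions. Tournaments may be full of traps, yet tournament theories having a preferred model translate into normal default logic in randomized polynomial time.

We find the right criterion for every hereditary class of preference relations. It involves two parameters of a directed graph, called breadth and depth.

If depth is bounded, the logic translates into parallel circumscription. If breadth is unbounded, the logic is equivalent to Reiter's default logic and to autoepistemic logic.

In the remaining case, the logic translates into normal default logic with the help of random bits. This case includes arbitrary strict partial orders given by circuits, where a sequence of improvements may be exponentially long and no ranking of the models is supplied. Every logic of this type can express all linear orders. As a consequence, a deterministic translation into a regular fail-safe default logic would prove circuit lower bounds that are currently open. One into parallel circumscription would imply $\Delta^p_2=\Theta^p_2$.

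All these translations preserve skeptical consequences and may use new variables. The translations and the trichotomy are unconditional. The separations between the types depend on the stated complexity assumptions.

## 2 Definitions

### 2.1 Default Logics

All theories are finite and propositional. Each comes with a set $X$ of *visible* variables, the only ones allowed in queries.

We use the framework of [Lib04]. A *process* of $\langle D,W\rangle$ is a sequence of distinct defaults whose consequences are jointly consistent with $W$, and in which each precondition follows from $W$ and the earlier consequences. A semantics says which processes are *successful* and which are *closed*. The consequences of a process having both properties, together with $W$, generate an *extension*.

We need three properties of the semantics that [Lib04] calls *regular*:

1. the empty process is successful;
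2. prefixes of successful processes are successful;
3. success and closure are decidable in polynomial time with an NP oracle.

A regular semantics is *fail-safe* if each successful process can be continued to a successful and closed one. From now on, "fail-safe" includes "regular". Normal, justified and constrained default logic are fail-safe, and they agree on normal theories.

Let $\mathrm{Mod}(T)$ be the set of restrictions to $X$ of the models of the extensions of $T$.

**Fact 1** ([Lib04, Section 4.1]). *In a fail-safe semantics, an element of $\mathrm{Mod}(T)$ can be found in polynomial time with an NP oracle.*

The algorithm appends defaults that keep the process successful until it is closed, and then finds a model of the result.

For an autoepistemic theory [Moo85], $\mathrm{Mod}(T)$ is defined in the same way from the modal-free parts of the consistent stable expansions.

### 2.2 Preference Logics

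A *graph* is finite, directed and without loops. Cycles of length two are allowed. A *sink* is a vertex with no outgoing arc.

**Definition 1.** A *preference theory* $P=\langle W,R\rangle$ consists of a formula $W$, with a list $Y$ of $n\ge1$ *compared* variables, and a circuit $R$ with $2n$ inputs. The vertices of its graph $G(P)$ are the assignments to $Y$ that extend to models of $W$. There is an arc $u\to v$ if $u\ne v$ and $R(u,v)=1$. A model of $W$ is *preferred* if its restriction to $Y$ is a sink. The set $\mathrm{Mod}(P)$ consists of the restrictions to $X$ of the preferred models.

A variable may be visible, compared, both or neither. Using variables of the last kind, any condition with polynomially checkable witnesses can be written into $W$. We do so freely.

In *parallel circumscription* [Lif94], the compared variables are either fixed or minimized. One has $u\to v$ if the two agree on the fixed variables and the minimized variables true in $v$ form a proper subset of those true in $u$. In *prioritized circumscription*, the minimized variables are divided into levels, which are compared lexicographically. A variable can be maximized by minimizing a new variable equivalent to its negation.

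A class $\mathcal H$ of graphs is *hereditary* if it is closed under isomorphism and induced subgraphs. Any set of universal first-order axioms on $\to$ defines such a class. The logic $L(\mathcal H)$ consists of the preference theories $P$ with $G(P)\in\mathcal H$.

### 2.3 Translations

Two theories with the same visible variables are *equivalent* if they have the same set $\mathrm{Mod}$. This holds exactly when they have the same skeptical consequences over $X$.

A theory is *coherent* if its set $\mathrm{Mod}$ is nonempty. Fail-safe theories with a consistent background are always coherent. As in [Lib04], we therefore ask only that coherent theories be translated.

**Definition 2.** A *translation* is a polynomial-time algorithm that maps each coherent theory of one logic to an equivalent theory of another. A *randomized translation* may toss coins, and must succeed with probability at least $2/3$ on each coherent theory.

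We write $\Theta^p_2$ for polynomial time with logarithmically many NP queries, and $\mathrm E^{\mathrm{NP}}$ for time $2^{O(n)}$ with an NP oracle.

### 2.4 Breadth and Depth

Paths are directed and have distinct vertices. The *size* of a path is its number of vertices. A path is *acyclic* if no arc goes from one of its vertices to an earlier one. It is *induced* if its own arcs are the only arcs among its vertices.

**Definition 3.** A *trap* is a nonempty set $A$ of vertices, each of which has an arc into $A$. A *ladder* of length $t$ is a sequence $(u_1,A_1),\dots,(u_t,A_t)$, where $A_i$ is a trap containing $u_i$, such that $u_j$ has no arc into $A_i$ when $i<j$. The ladder is *independent* if $u_j$ has no arc into $A_i$ whenever $i\ne j$.

The traps may overlap. An independent ladder is a collection of failures that can be undone separately: $u_j$ is a sink in the subgraph formed by itself and the other traps.

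**Definition 4.** The *breadth* of a graph is the largest number that is the size of an induced path or the length of an independent ladder. Its *depth* is the largest number that is the size of an acyclic path or the length of a ladder.

Breadth never exceeds depth, so each hereditary class falls under exactly one case of our main theorem.

**Theorem 1.** *Let $\mathcal H$ be a hereditary class.*

- **Type I.** *If depth is bounded on $\mathcal H$, then $L(\mathcal H)$ translates into parallel circumscription and into normal default logic.*
- **Type II.** *If breadth is bounded and depth is not, then $L(\mathcal H)$ has randomized translations into prioritized circumscription and into normal default logic. Moreover, the logic of strict linear orders translates into $L(\mathcal H)$.*
- **Type III.** *If breadth is unbounded, then $L(\mathcal H)$, Reiter's default logic and autoepistemic logic all translate into each other.*

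*If $\mathcal H$ is given by finitely many universal axioms, its type is computable from them.*

Table 1 combines this theorem with the consequences derived in Section 4.3.

| | Into parallel circumscription | Into a fail-safe logic | Into a fail-safe logic, randomized |
|---|---|---|---|
| Type I | yes | yes | yes |
| Type II | no (a) | see (b) | yes |
| Type III | no (a) | no (c) | no (c) |

*Table 1: Existence of translations. (a) Unless $\Delta^p_2=\Theta^p_2$. (b) Existence implies a circuit lower bound, and follows from a lower bound for circuits with SAT gates. (c) Unless the polynomial hierarchy collapses.*

The usual conditions on preferences are easily placed.

1. A strict partial order has no traps and no induced path of size three. Its depth is its height. Orders of bounded height are of type I, while linear orders and arbitrary partial orders are of type II.
2. The vertices $u_i$ of an independent ladder are distinct and pairwise nonadjacent. A graph without $k+1$ pairwise nonadjacent vertices therefore has breadth at most $2k$. For each $k\geq1$ these graphs form a class of type II, and so do tournaments.
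3. Acyclic graphs are of type III, since they include all paths. So are disjoint unions of tournaments, since they include disjoint unions of cycles of length three.

## 3 Translations

We first reduce the construction of a translation to the problem of finding one preferred model. We then solve that problem for bounded depth and for bounded breadth.

### 3.1 Simulation of Tests

All the logics considered generate candidates and discard some of them. We use a common format for this.

A *test theory* is a formula $\psi(U,V)$ with $X\subseteq U$. An assignment $u$ to $U$ is *good* if $\psi(u,V)$ is valid, and *bad* otherwise. The set $\mathrm{Mod}(\psi)$ consists of the restrictions to $X$ of the good assignments. The next lemma restates constructions of Gottlob [Got92].

**Lemma 1.** *Preference theories, default theories under a regular semantics, and autoepistemic theories translate into test theories. Test theories translate into Reiter's default logic and into autoepistemic logic.*

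*Proof.* In each of the three cases, the condition $x\in\mathrm{Mod}(T)$ is in $\Sigma^p_2$. One guesses a model, together with a process in the second case, and with the truth values of the modal subformulae in the third. The guess is checked with an NP oracle. Writing this condition as an $\exists\forall$ Boolean formula with free variables $X$ gives a test theory.

Conversely, given $\psi$, take an empty background and the defaults

$$\frac{:y}{y},\quad\frac{:\neg y}{\neg y}\quad(y\in U),\qquad\frac{:\neg\psi}{\mathsf{false}} .$$

The extensions are generated by the assignments to $U$ that block the last default, which are the good ones.

In autoepistemic logic, take $\{y\leftrightarrow\Box y\mid y\in U\}\cup\{\Box\psi\}$. The equivalences choose an assignment to $U$. It yields a consistent expansion exactly when it entails $\psi$. ∎

Liberatore's translation replaces every discarded candidate by one extension computed in advance. We use the same replacement, but let the target theory compute the substitute.

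**Definition 5.** A *selector* for a theory $T$ is a satisfiable formula $\varphi$ with distinguished variables $b_1,\dots,b_m$ and a copy $X'$ of $X$, subject to the following condition. In every model of $\varphi$ whose vector $b_1\dots b_m$ is lexicographically greatest, the value of $X'$ belongs to $\mathrm{Mod}(T)$. The selector is *unary* if $\varphi$ entails $b_{j+1}\Rightarrow b_j$ for all $j<m$.

**Lemma 2.** *From a test theory $\psi$ and a selector $\varphi$ for it, one can compute in polynomial time a prioritized circumscription and a normal default theory equivalent to $\psi$. If $\varphi$ is unary, one can also compute an equivalent parallel circumscription.*

*Proof.* Let $U''$ be a copy of $U$, containing the copy $X''$ of $X$. Rename variables so that $X$, $U''$, $V$ and the alphabet of $\varphi$ are disjoint. With a new variable $b_0$, let

$$W^*=\varphi\wedge\bigl(b_0\Rightarrow(\neg\psi(U'',V)\wedge X=X')\bigr)\wedge\bigl(\neg b_0\Rightarrow X=X''\bigr).$$

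Fix $U''$ and maximize $b_0,b_1,\dots,b_m$, in this order of priority.

Consider a value $u$ of $U''$. Setting $b_0=0$ is always possible, and setting $b_0=1$ is possible exactly when $u$ is bad. Neither choice constrains the variables of $\varphi$. In a preferred model, therefore, $b_0$ tells whether $u$ is bad, and $b_1\dots b_m$ is the greatest vector allowed by $\varphi$.

If $u$ is good, $X$ is its visible part. If $u$ is bad, $X$ equals $X'$, which belongs to $\mathrm{Mod}(\psi)$. This proves the equivalence.

If $\varphi$ is unary, the lexicographically greatest vector is also greatest in each component. The priorities can then be dropped.

For the default theory, take $W^*$ as the background. Introduce new variables $f_y$ for $y\in U''$ and $g_0,\dots,g_m$, called flags. Let $g_{-1}$ stand for $\bigwedge_y f_y$. The defaults, for $y\in U''$ and $0\le j\le m$, are

$$\frac{:y\wedge f_y}{y\wedge f_y},\qquad\frac{:\neg y\wedge f_y}{\neg y\wedge f_y},\qquad\frac{g_{j-1}:b_j\wedge g_j}{b_j\wedge g_j},\qquad\frac{g_{j-1}\wedge\neg b_j:g_j}{g_j}.$$

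A flag is entailed only after a default concluding it has been applied. A closed process thus begins by choosing a value for $U''$, and every value is possible.

The process then treats $b_0,\dots,b_m$ in order. If $b_j$ is consistent with the current conclusions, only the third default applies, and it asserts $b_j$. Otherwise $\neg b_j$ is entailed and only the fourth applies. In both cases the other default stays inapplicable.

Apart from the flags, the models of the extensions are therefore the preferred models described above. ∎

Selectors can be obtained from oracle algorithms by Krentel's encoding [Kre88].

**Lemma 3.** *Fix a deterministic polynomial-time algorithm with a SAT oracle. From an input on which it returns an element of $\mathrm{Mod}(T)$, a selector for $T$ can be computed in polynomial time without the oracle.*

*Proof.* We may assume that, whatever answers it receives, the algorithm asks exactly $m$ queries and returns an assignment to $X$. Let $\varphi$ describe the run with answers $b_1,\dots,b_m$ and output $X'$. For each $j$ with $b_j=1$, let it also require a satisfying assignment for the $j$-th query.

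The run with the correct answers satisfies $\varphi$. A lexicographically greater vector first departs from that run by declaring an unsatisfiable query satisfiable, which $\varphi$ forbids. ∎

### 3.2 Bounded Depth

A trap may be exponentially large. When induced paths are short, a small one can be used instead.

**Lemma 4.** *Let $G$ be a graph whose induced paths have size at most $k$, and let $u$ be a vertex.*

1. *The vertex $u$ lies in a trap if and only if a cycle is reachable from $u$.*
2. *Every trap containing $u$ includes a trap that contains $u$ and has at most $2k$ vertices.*
3. *If $u$ lies in no trap, every vertex reachable from $u$ lies in no trap and is reachable by a path of size at most $k$.*

*Proof.* (1) Following arcs inside a trap eventually closes a cycle. Conversely, a cycle together with a path leading to it is a trap.

(2) Work inside the given trap. Let $C$ be a shortest cycle among those reachable from $u$. Any further arc between its vertices would close a shorter cycle. Deleting a vertex of $C$ thus leaves an induced path, so $|C|\le k+1$.

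Let $u=w_1,\dots,w_p$ be a shortest path from $u$ to $C$. No arc skips forward along it. If no arc goes backward either, then $p\le k$, and the path and $C$ form a trap with at most $2k$ vertices.

Otherwise, let $w_i$ be the first vertex with a backward arc. The path $w_1,\dots,w_{i-1}$ is induced. Hence $\{w_1,\dots,w_i\}$ is a trap with at most $k+1\le 2k$ vertices.

(3) By (1), the vertices reachable from $u$ induce an acyclic graph. Shortest paths in an acyclic graph are induced. ∎

With bounded depth, a sink can be specified by maximizing a single small number.

**Theorem 2.** *Given a coherent preference theory $P$ and a bound $k$ on the depth of $G(P)$, an equivalent parallel circumscription and an equivalent normal default theory can be computed in time polynomial in $|P|$ and $k$.*

*Proof.* A *certificate* consists of:

- a ladder of length $t$, with $0\le t\le k$, whose traps have at most $2k$ vertices;
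- an acyclic path $w_1,\dots,w_p$, with $1\le p\le k$, such that $w_1$ has no arc into any of these traps.

Its *value* is $tk+p$. Certificates exist, since any vertex gives one with $t=0$ and $p=1$. We claim that $w_p$ is a sink in every certificate of maximum value.

Suppose that $w_1$ lies in a trap. By Lemma 4 it lies in a trap $A$ with at most $2k$ vertices. Appending $(w_1,A)$ gives a ladder of length $t+1$, and $t+1\le k$ by the bound on depth. Since $P$ is coherent, $G(P)$ has a sink. Taken as a path of size one, it completes a certificate of value $(t+1)k+1>tk+p$, a contradiction.

No cycle is therefore reachable from $w_1$. An arc leaving $w_p$ would extend the path to an acyclic one of size $p+1$, which again is at most $k$. This would increase the value, so the claim holds.

Let $\varphi$ describe a certificate, together with a model of $W$ extending each of its vertices. Let $X'$ be the visible part of the model extending $w_p$. For $1\le j\le k^2+k$, let $b_j$ say that the value is at least $j$. By the claim, $\varphi$ is a unary selector for $P$. Lemmas 1 and 2 complete the proof. ∎

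### 3.3 Bounded Breadth

When only breadth is bounded, ladders and acyclic paths may be exponentially long. Random choices let us skip most of their steps. We use the hashing method of Valiant and Vazirani [VV86].

**Lemma 5.** *Let $S\subseteq\{0,1\}^n$ be a nonempty set, given as the projection of the models of a formula. A randomized polynomial-time algorithm with an NP oracle can draw an element of $S$ so that each element has probability at least $1/(16n|S|)$.*

*Proof.* Let $J\le2n$ be the least power of two exceeding $n$. Choose $j\in\{1,\dots,J\}$ uniformly, and then a uniformly random affine map $h:\mathbb F_2^n\to\mathbb F_2^j$. Using the oracle, return the first $u\in S$ with $h(u)=0$. If there is none, return the first element of $S$.

With probability at least $1/(2n)$ we have $2|S|\le2^j<4|S|$. The values of $h$ are pairwise independent. For this $j$, a given $u\in S$ is therefore the only zero of $h$ in $S$ with probability at least

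$$2^{-j}\bigl(1-|S|2^{-j}\bigr)\ge\frac1{8|S|}.\qquad∎$$

The algorithm has two phases. The first finds a vertex outside all traps, and the second descends from it to a sink. Short independent ladders make the first phase fast. Short induced paths let the oracle recognize traps and reachability.

**Lemma 6.** *Let $P$ be a coherent preference theory whose graph has breadth at most $k$. A randomized algorithm with an NP oracle finds a sink with probability at least $1-2^{-s}$, in time polynomial in $|P|$, $k$ and $s$.*

*Proof.* Each phase is allowed $r=32kn(n+s+1)$ draws.

*First phase.* Start with the set $S$ of all vertices. Draw $u\in S$ by Lemma 5, and ask whether $u$ lies in a trap with at most $2k$ vertices. If not, then $u$ lies in no trap by Lemma 4, and the phase ends. Otherwise, find the lexicographically first such trap $A(u)$. Delete from $S$ every vertex with an arc into $A(u)$, and repeat.

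Sinks are never deleted, so $S$ stays nonempty. It is described by $W$ and polynomially many conditions $\neg R(Y,v)$, so Lemma 5 remains applicable.

To analyse one round, define a set $D(u)$ for each $u\in S$. If $u$ lies in a trap, $D(u)$ is the set of vertices deleted when $u$ is drawn. If not, $D(u)=S$. In both cases $u\in D(u)$.

Form an undirected graph $\Gamma$ on $S$ by joining distinct $u,w$ when $w\in D(u)$ or $u\in D(w)$. If two or more vertices are pairwise nonadjacent in $\Gamma$, they all lie in traps, and their pairs $(u,A(u))$ form an independent ladder. Independent sets of $\Gamma$ thus have at most $k$ elements.

By Turán's theorem, $\Gamma$ has at least $|S|^2/(2k)-|S|/2$ edges. Consequently

$$\sum_{u\in S}|D(u)|\ \ge\ |S|+|E(\Gamma)|\ \ge\ \frac{|S|^2}{2k}.$$

By Lemma 5, the expected value of $|D(u)|$ is at least $|S|/(32kn)$.

Let $Z$ equal $|S|$ while the phase runs, and $0$ once it has ended. Conditionally on the past, each round multiplies $Z$ in expectation by at most $1-1/(32kn)$. Since $Z\ge1$ while the phase runs, the probability that $r$ draws do not suffice is at most

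$$2^n\Bigl(1-\frac1{32kn}\Bigr)^r\le 2^ne^{-(n+s+1)}\le2^{-s-1}.$$

*Second phase.* The current vertex $u$ lies in no trap. Let $S(u)$ be the set of the other vertices reachable from it. By Lemma 4, membership in $S(u)$ is witnessed by a path of size at most $k$, with a model of $W$ for each vertex.

If $S(u)$ is empty, $u$ is a sink. Otherwise draw $w\in S(u)$ and continue from $w$, which also lies in no trap.

We have $S(w)\subseteq S(u)$, and no two vertices of $S(u)$ are reachable from each other. Hence

$$\sum_{w\in S(u)}|S(u)\setminus S(w)|\ \ge\ \frac{|S(u)|^2}{2}.$$

Each draw reduces $|S(u)|$ in expectation by at least a fraction $1/(32n)$. The previous calculation shows that this phase also fails with probability at most $2^{-s-1}$. ∎

**Theorem 3.** *Given a coherent preference theory $P$ and a bound $k$ on the breadth of $G(P)$, a randomized algorithm without oracle computes a normal default theory and a prioritized circumscription that are equivalent to $P$ with probability at least $1-2^{-s}$. Its running time is polynomial in $|P|$, $k$ and $s$.*

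*Proof.* Continue the algorithm of Lemma 6 by extending the sink to a model of $W$ and returning its visible part. The translation only tosses the coins for this algorithm. With their outcomes as part of its input, the algorithm is deterministic. With probability at least $1-2^{-s}$, it returns an element of $\mathrm{Mod}(P)$ on that input. Now apply Lemmas 1, 3 and 2. ∎

In particular, fail-safe default reasoning and reasoning by partial orders have the same power.

**Corollary 1.** *Normal, justified and constrained default logic, prioritized circumscription, and the logic of all strict partial orders have randomized translations into each other.*

*Proof.* By Fact 1 and Lemmas 1–3, every fail-safe default logic translates into prioritized circumscription. The preference of a prioritized circumscription is a strict partial order. Partial orders have a randomized translation into normal theories by Theorem 3. The three default logics agree on normal theories. ∎

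## 4 Impossibility of Translations

We now show that the conditions of the previous section cannot be weakened, under the assumptions of Table 1. The difficulty is that $\mathcal H$ is arbitrary: its large graphs need not have small descriptions. We first use Ramsey's theorem to find some that do.

### 4.1 Uniform Obstructions

The following notion covers both ways in which depth can be large.

**Definition 6.** A *staircase* is a sequence $(u_1,A_1),\dots,(u_t,A_t)$, where $A_i$ is a set of vertices containing $u_i$, such that for all $i<j$:

1. $u_j$ has no arc into $A_i$;
2. every vertex of $A_i$ has an arc into $A_i\cup\{u_j\}$.

Its *width* is the largest $|A_i|$.

Every ladder is a staircase. Subsequences of staircases are staircases, and the same holds for independent ladders. The two conditions imply that $u_j\notin A_i$ for $i<j$, so the $u_i$ are distinct.

The treatment of long paths in the next proof adapts the colouring argument of Galvin, Rival and Sands [GRS82].

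**Lemma 7.** *Suppose that induced paths in the graphs of $\mathcal H$ have size at most $k$.*

1. *Breadth is unbounded on $\mathcal H$ if and only if its graphs contain arbitrarily long independent ladders of width at most $2k$.*
2. *Depth is unbounded on $\mathcal H$ if and only if its graphs contain arbitrarily long staircases of width at most $2k$.*

*Proof.* By Lemma 4, the traps of a ladder can be shrunk to at most $2k$ vertices, and shrinking preserves independence. This proves (1). It also proves the forward direction of (2) when ladders are arbitrarily long.

*From acyclic paths to staircases.* Suppose that acyclic paths are arbitrarily long. Work in the graph induced by such a path $1\to2\to\dots\to M$, where all arcs go to larger numbers.

For $a<b$, fix a shortest path $Q_{ab}$ from $a$ to $b$. It is induced, so it has size at most $k$, and it lies in the interval $[a,b]$. For $p\le k$, let $Q_{ab}[p]$ be its $p$-th vertex, or $b$ if it has fewer than $p$ vertices.

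Colour each quadruple $a<b<c<d$ by some pair $(p,q)$ with $Q_{ab}[p]\to Q_{cd}[q]$, or by "none" if there is no such pair. Given $t$, let $N=\max(3t,k+2,4)$. For large $M$, Ramsey's theorem gives $v_1<\dots<v_N$ all of whose quadruples have one colour. Write $Q_i$ for the chosen path from $v_i$ to $v_{i+1}$.

Suppose the colour is "none". Then no arc goes from $Q_i$ to $Q_j$ when $j\ge i+2$. Give each vertex of $\bigcup_iQ_i$ the largest index of a path containing it. An arc raises the index by at most one, while $v_1$ and $v_N$ have indices $1$ and $N-1$. A shortest path from $v_1$ to $v_N$ inside this union is thus an induced path of size at least $N-1>k$, a contradiction.

So the colour is a pair $(p,q)$. For $1\le j\le t$, let $u_j=Q_{3j-2}[q]$. Let $A_j$ be the path that starts at $u_j$, follows $Q_{3j-2}$ to its end, and then follows $Q_{3j-1}$ up to $Q_{3j-1}[p]$. It has at most $2k$ vertices and lies in $[v_{3j-2},v_{3j}]$.

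Let $i<j$. The vertex $u_j$ has no arc into $A_i$, because arcs increase. The last vertex of $A_i$ has an arc to $u_j$, by the colour of $v_{3i-1}<v_{3i}<v_{3j-2}<v_{3j-1}$. Each other vertex of $A_i$ has an arc to the next one. This is a staircase of length $t$.

*From staircases to depth.* Suppose that a graph of depth $d$ has a staircase of length $(d+1)^2$. Cut it into $d+1$ blocks of $d+1$ consecutive pairs. Consider one block, number its pairs from $1$, and let $B$ be the union of its sets.

We claim that $u_1$ lies in a trap included in $B$. If not, no cycle is reachable from $u_1$ inside $B$. For $i=1,\dots,d$ in turn, start at $u_i$ and follow arcs inside $A_i\cup\{u_{i+1}\}$. No vertex can repeat, so $u_{i+1}$ is reached. This gives an acyclic path through $u_1,\dots,u_{d+1}$, which is too long.

The $d+1$ traps obtained from the blocks, with their first vertices, form a ladder. This again contradicts the value of the depth. ∎

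List each set $A_i$ of a staircase without repetitions as $a_i[1],a_i[2],\dots$, with $a_i[1]=u_i$. Call the staircase *uniform* if all lists have the same length and, for all positions $p,q$, the truth values of

$$a_i[p]=a_j[q]\qquad\text{and}\qquad a_i[p]\to a_j[q]$$

depend only on whether $i<j$, $i=j$ or $i>j$. The finite table of these truth values is its *pattern*.

Consider a uniform staircase of length at least three. If $a_i[p]=a_j[q]$ for $i<j$, then $a_2[p]=a_3[q]=a_1[p]=a_2[q]$, and so $p=q$. Each position is therefore either *shared*, holding the same vertex in all lists, or *private*, holding a different vertex in each. There are no other coincidences. Position $1$ is private.

The pattern defines a graph $K(I)$ for every finite nonempty linear order $I$. Its vertex $a_i[p]$, for $i\in I$, is coded by $(i,p)$ if $p$ is private and by $p$ alone if $p$ is shared. An arc between private vertices is read from the pattern after comparing their indices. An arc involving a shared vertex is read from the entry for $i=j$.

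By construction, $K(I)$ is covered by a staircase indexed by $I$ with the given pattern. That staircase is an independent ladder if the original one is. If $I$ is a set of strings ordered by a circuit, the arcs of $K(I)$ are computed by a circuit of polynomial size.

**Lemma 8.** *Suppose that the graphs of $\mathcal H$ contain arbitrarily long staircases of bounded width. Then some pattern of a staircase satisfies $K(I)\in\mathcal H$ for all $I$. The same holds with independent ladders in place of staircases.*

*Proof.* First pass to a long subsequence in which the lists have equal lengths and the same internal arcs. Colour each pair $i<j$ by the equalities and arcs between its two lists. Ramsey's theorem gives uniform subsequences of unbounded length.

There are finitely many patterns, so one of them occurs with unbounded length. Each graph $K(I)$ for this pattern is isomorphic to an induced subgraph of a member of $\mathcal H$. ∎

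### 4.2 Encoding Other Logics

For $J\subseteq I$, let $K(I,J)$ be the subgraph of $K(I)$ induced by

$$\{u_i\mid i\in I\}\ \cup\ \bigcup_{i\in J}A_i .$$

Suppose that membership in $I$ and in $J$ has polynomially checkable witnesses, and that $I$ is ordered by a circuit. Then $K(I,J)$ is the graph of a preference theory of polynomial size. Its formula has variables for an index $i$ and a position $p$, and says:

$$i\in I,\qquad p=1\ \text{ or }\ i\in J,\qquad Y\text{ is the code of }a_i[p].\tag{$*$}$$

Since position $1$ is private, a model whose compared part is $u_i$ must have index $i$.

We use this theory to switch on the failure $A_i$ exactly when candidate $i$ has to be discarded.

**Theorem 4.** *If breadth is unbounded on $\mathcal H$, test theories translate into $L(\mathcal H)$.*

*Proof.* Let $\psi(U,V)$ be coherent. We may assume that $U$ is nonempty. Let $I$ be the set of all assignments to $U$ in lexicographic order, and let $J$ be the set of the bad ones. Membership in $J$ is witnessed by a value of $V$.

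*Case 1: induced paths are arbitrarily long.* Then $\mathcal H$ contains all disjoint unions of paths. Read $I$ as the integers modulo $2^{|U|}$. Take a vertex $(i,0)$ for each $i\in I$ and a vertex $(i,1)$ for each $i\in J$. The arcs are

$$(i,0)\to(i,1)\to(i+1,0)\qquad(i\in J).$$

This is an induced subgraph of a single cycle. Some $i$ is good, so a vertex of the cycle is missing, and the graph belongs to $\mathcal H$. Its sinks are the vertices $(i,0)$ with $i$ good. Setting $X$ to the visible part of $i$ gives a theory equivalent to $\psi$.

*Case 2: induced paths have bounded size.* By Lemmas 7 and 8, some pattern of an independent ladder has $K(I)\in\mathcal H$ for all $I$. The pattern depends only on $\mathcal H$, and $K(I,J)\in\mathcal H$ by heredity.

If $i\in J$, the whole trap $A_i$ is present, and none of its vertices is a sink. If $i\notin J$, every vertex other than $u_i$ lies in some $A_j$ with $j\ne i$. By independence, $u_i$ is then a sink.

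The sinks are thus exactly the $u_i$ with $i$ good. Use $(*)$, and set $X$ to the visible part of $i$. ∎

A staircase may not allow candidates to be discarded separately, but it allows all except the last to be discarded.

**Theorem 5.** *If depth is unbounded on $\mathcal H$, the logic of strict linear orders translates into $L(\mathcal H)$.*

*Proof.* If breadth is unbounded, use Lemma 1 and Theorem 4. Otherwise, Lemmas 7 and 8 give a pattern of a staircase with $K(I)\in\mathcal H$ for all $I$.

Let $P_0=\langle W_0,R_0\rangle$ be a coherent theory whose graph is a strict linear order. Let $I$ be its set of vertices, with $i<j$ when $i\to j$. Its sink is the last element $\ell$. Let $J=I\setminus\{\ell\}$. Membership of $i$ in $J$ is witnessed by a model of $W_0$ extending some $j$ with $i\to j$.

In $K(I,J)$, each vertex of a set $A_i$ with $i\in J$ has an arc into $A_i\cup\{u_\ell\}$. The only remaining vertex is $u_\ell$, which has no arc into any of these sets. It is therefore the only sink.

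Use $(*)$, witnessing $i\in I$ by a model of $W_0$ that extends $i$, and let $X$ be the visible part of that model. The result is equivalent to $P_0$. ∎

### 4.3 Complexity Consequences

We use three published results.

- Deciding whether the last variable is true in the lexicographically greatest model of a satisfiable formula is $\Delta^p_2$-complete [Kre88].
- *Range avoidance* asks for a string outside the range of a given circuit with twice as many outputs as inputs. It reduces, in polynomial time with an NP oracle, to finding the least element of a linear order on $\{0,1\}^m$ given by a circuit [KP24].
- If $\Sigma^p_2\subseteq\mathrm{BPP}^{\mathrm{NP}}$, the polynomial hierarchy collapses to $\mathrm{BPP}^{\mathrm{NP}}$. This is the relativized form of a theorem in [Zac88].

**Theorem 6.** *Let $\mathcal H$ be a hereditary class.*

1. *If breadth is unbounded and $L(\mathcal H)$ has a randomized translation into a fail-safe default logic, the polynomial hierarchy collapses.*
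2. *If depth is unbounded and $L(\mathcal H)$ translates into parallel circumscription, then $\Delta^p_2=\Theta^p_2$.*
3. *If depth is unbounded and $L(\mathcal H)$ translates deterministically into a fail-safe default logic, some language in $\mathrm E^{\mathrm{NP}}$ requires circuits of size $\Omega(2^n/n)$.*

*Proof.* (1) Given $\exists U\forall V\,\psi$, regard $\psi$ as a test theory with $X=U$. Apply Theorem 4, the assumed translation, and Fact 1, stopping each algorithm at its polynomial time bound. Accept if the output is a good assignment, which one oracle query decides.

A false formula is never accepted. A true one gives a coherent theory, and is accepted with probability at least $2/3$. Hence $\Sigma^p_2\subseteq\mathrm{BPP}^{\mathrm{NP}}$.

(2) Given a satisfiable formula, prefer lexicographically greater models and make only the last variable visible. By Theorem 5 and the assumption, we obtain an equivalent parallel circumscription. All its preferred models agree on the visible variable.

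A model with the fewest true minimized variables is preferred. Binary search finds this number with logarithmically many NP queries. One more query reads the visible variable in such a model. A $\Delta^p_2$-complete problem is thus in $\Theta^p_2$.

(3) Given a linear order on $\{0,1\}^m$, take the theory with $W=\mathsf{true}$ and $X=Y$ that prefers smaller elements. Theorem 5, the assumed translation and Fact 1 find the least element in polynomial time with an NP oracle. Range avoidance can then be solved with the same resources.

The last step is standard [Kor21]. For a small constant $c>0$, circuits of size $c2^n/n$ have descriptions of $2^{n-1}$ bits. Apply range avoidance to the map from descriptions to truth tables. In time $2^{O(n)}$ with an NP oracle, this gives a truth table that no such circuit computes. These tables define the language. ∎

The order used in (2) is itself a prioritized circumscription. Unless $\Delta^p_2=\Theta^p_2$, therefore, prioritized circumscription and normal default logic have no deterministic translation into parallel circumscription.

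For type II, item (3) is an obstacle to proving that a deterministic translation exists. A standard hardness hypothesis implies that one does exist.

**Theorem 7.** *Suppose that, for some $\delta>0$, a language in $\mathrm E^{\mathrm{NP}}$ requires circuits with SAT gates of size $2^{\delta n}$ for all large $n$. If breadth is bounded on $\mathcal H$, then $L(\mathcal H)$ translates deterministically into normal default logic.*

*Proof.* We use the generator of Klivans and van Melkebeek [KvM02]. From the truth table of such a language at a suitable length $O(\log N)$, it computes a list of strings in time polynomial in $N$. Every circuit of size $N$ with SAT gates that accepts at least half of its inputs accepts a string in the list. The truth table is computable in time polynomial in $N$ with an NP oracle.

For a coherent $P\in L(\mathcal H)$, a polynomial-size circuit with SAT gates checks whether given coin tosses lead the algorithm of Lemma 6, with $s=1$, to a sink. Trying all strings in the list therefore finds a sink deterministically, in polynomial time with an NP oracle. Lemmas 1–3 give the translation. ∎

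### 4.4 Deciding the Type

A pattern repeats the same local structure at every length. Finitely many axioms can therefore be checked on a bounded part of it.

**Theorem 8.** *Given finitely many universal first-order sentences over $\to$ and equality, one can compute the type of the class $\mathcal H$ of graphs satisfying them.*

*Proof.* Let $q\ge3$ bound the number of variables in the prenex form of each sentence. A graph is in $\mathcal H$ exactly when its induced subgraphs with at most $q$ vertices are.

Any subgraph induced by at most $q$ vertices of a path also occurs as an induced subgraph of the path of size $2q$. If the latter is in $\mathcal H$, then all paths are, and the type is III. Otherwise, Lemma 7 applies with $k=2q$.

We claim that staircases of width at most $4q$ are arbitrarily long in $\mathcal H$ exactly when some graph of $\mathcal H$ has a uniform one of length $q$. One direction is Lemma 8. For the other, take the pattern of such a staircase. Any $q$ vertices of $K(I)$ lie in at most $q$ lists, so the graph they induce occurs in $K(\{1,\dots,q\})$. Hence $K(I)\in\mathcal H$ for all $I$.

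The same argument applies to independent ladders. Both conditions can be tested by inspecting the graphs with at most $4q^2$ vertices. By Lemma 7, they determine the type. ∎

This completes the proof of Theorem 1. Type I is Theorem 2, type II is Theorems 3 and 5, type III is Lemma 1 and Theorem 4, and computability is Theorem 8.

## 5 Conclusions

Unless the polynomial hierarchy collapses, a hereditary preference logic has a randomized translation into a fail-safe default logic exactly when its breadth is bounded. When breadth is unbounded, the logic has the whole power of Reiter's. Liberatore's suggestions about circumscription and autoepistemic logic are both confirmed. The fail-safe side divides further according to depth.

The complexity of entailment does not reveal these types. Orders of height two are of type I, yet their entailment problem is already $\Pi^p_2$-hard. To see this, keep only the arcs $(i,0)\to(i,1)$ in Case 1 of Theorem 4, and ask whether all sinks have second component $1$.

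The closest earlier work falls into three groups.

1. Liberatore [Lib04, Lib07] removes failure from default theories when a suitable extension is supplied, and gives complexity obstacles to doing so in polynomial time. Lemma 2 builds on his substitution idea, and Theorem 6(1) on his use of Fact 1. Those papers concern default semantics only.
2. Imielinski [Imi87] and Janhunen [Jan98] compare default logic and circumscription under modularity requirements. Costello [Cos98] studies the expressive power of circumscription, and Cadoli et al. [CDLS00] compare the space efficiency of particular formalisms. We impose no modularity, bound the running time, and classify all hereditary conditions on the preference.
3. Particular classes of succinct graphs have been studied in complexity theory: linear orders in [KP24, HV25, HV26], and tournaments in [GGKN25]. Their randomized upper bounds follow from Cai's theorem $\mathrm S^p_2\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ [Cai07]. The first phase of Lemma 6 follows the sampling and elimination method of [BCG+96, Cai07]. The second is the familiar random descent in an acyclic graph, analysed for example in [CFKR13]. What we add is the use of traps and breadth, and the proof that the two phases cover every hereditary class that does not contain the obstructions used to encode Reiter's logic.

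The classification depends on the way theories are presented. The first phase of Lemma 6 needs the absence of an arc to be checkable, so it uses the fact that $R$ is a deterministic circuit. The encodings of Section 4.2 use variables that are not compared, like the varied variables of circumscription. They also use the convention that the hereditary condition concerns only the models of $W$.

We leave open whether a similar classification holds when a model can be defeated by several others jointly. We also do not know whether a deterministic translation of linear orders into normal default logic would give one for every logic of type II.
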